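# Minimax Volatility Matrix Estimation from Contaminated High-Frequency Data without Moment Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust estimators of large volatility matrices are known to have sub-Gaussian concentration when the microstructural noise has finite fourth moments and no price is misrecorded. We remove both requirements. Consider $p$ Itô processes with bounded drift and volatility, observed at $n$ common, equally spaced times. The noise has the same law at all times, is uniformly mixing, and has a known bound on one quantile, but it need not have any moment. An adversary who cannot see the future replaces up to $m$ prices of each asset. We show that the minimax entrywise error at confidence $1-\delta$ is of order
$$(\ell/\sqrt n)^{1/2}+(m/n)^{1/2}\ell^{1/4},\qquad \ell=\log(p/\delta),$$
whenever this quantity is below a constant. If the assumptions hold in every direction and at most $m$ time points are corrupted, the same formula with $\ell=p+\log(1/\delta)$ is the minimax rate in the spectral norm. A second estimator handles an adversary who sees the whole sample, together with a limited number of price jumps, at the cost of the fourth root of a logarithm in the second term. The entrywise bounds carry over to the POET estimator for factor models.

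**Key words and phrases:** Adversarial contamination; concentration inequality; infinite variance; minimax lower bound; pre-averaging; POET.

## 1 Introduction

High-frequency prices measure the efficient price with error, and estimators of integrated volatility must filter out this microstructural noise. Examples are the two-scale estimator (Zhang et al., 2005) and pre-averaging (Jacod et al., 2009). With Gaussian noise the best possible rate is $n^{-1/4}$ (Gloter and Jacod, 2001). For many assets one also needs exponential concentration of every entry, which is available when the noise is sub-Gaussian (Tao et al., 2013). This is the input required by regularization methods such as principal orthogonal complement thresholding (POET; Fan et al., 2013).

Financial noise is far from sub-Gaussian. Following Catoni (2012), Fan and Kim (2018) applied the Huber loss to products of pre-averaged returns. They obtained the deviation bound $(n^{-1/2}\log\delta^{-1})^{1/2}$, up to a logarithmic loss in $\delta$, for i.i.d. noise with finite fourth moments. Shin et al. (2023) allowed finite $2\alpha$-th moments, $1<\alpha\le2$, as well as jumps and non-synchronous trading. Their rate is $(n^{-1/2}\log\delta^{-1})^{(\alpha-1)/\alpha}$, which they showed to be optimal among estimators built from those products. It deteriorates as $\alpha\downarrow1$, yet Donker van Heel and Shephard (2026) report trade data whose noise appears to have infinite variance. Recorded prices also contain gross errors. In fixed dimension, Christensen et al. (2010) gave estimators that are asymptotically unaffected by finitely many outliers, and Mykland and Zhang (2016) replaced local averages by local M-estimators. Chen et al. (2022) studied adversarial errors in the filtering of a latent state with known dynamics.

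In this paper, we determine the joint effect of heavy tails, outliers and dimension. We assume bounded drift and volatility, synchronous regular sampling, and uniformly mixing noise with a time-invariant law and a known quantile bound. With $m$ outliers, the governing rate is
$$\omega(\ell)=\Big(\frac{\ell}{\sqrt n}\Big)^{1/2}+\Big(\frac mn\Big)^{1/2}\ell^{1/4}.\tag{1.1}$$
When $\omega(\ell)$ is below a constant, we prove the following.

1. Against a non-anticipating adversary, the minimax entrywise rate is $\omega(\ell)$ with $\ell=\log(p/\delta)$. The bound of Fan and Kim therefore holds with no noise moment and with $O(\sqrt{n\ell})$ outliers per asset. No estimator retains that bound under a larger order of outliers.
2. Under directionwise assumptions, and with $m$ counting corrupted time points, the minimax spectral rate is $\omega(\ell)$ with $\ell=p+\log(1/\delta)$. The cost of outliers thus grows like $p^{1/4}$. By contrast, for i.i.d. Gaussian vectors under Huber's contamination model it is free of the dimension (Chen et al., 2018).
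3. Against an anticipating adversary, both rates are attained up to a factor $\log^{1/4}\{e/\omega(\ell)\}$ in the second term. We do not know whether this factor is necessary.

Our construction has two steps. First, we map prices to the unit circle *before* averaging, so that the noise becomes bounded and an outlier has bounded effect. The characteristic function of the noise then appears as a factor to be divided out, as in Chang et al. (2018), who obtained an $O_p(n^{-1/4})$ bound under finite variance. Second, we follow the transformed price with a process of fixed speed and read the volatility from the tracking errors. Such trackers are classical in stochastic control (Beneš et al., 1980), and Łochowski (2017) recovers quadratic variation from finite-variation approximations of a noiseless path. Here the speed limit controls the influence of outliers without a logarithmic loss.

## 2 The model set-up

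On a filtered probability space satisfying the usual conditions, let the efficient log-prices follow
$$d\mathbf X(t)=\boldsymbol\mu(t)dt+\boldsymbol\vartheta^\top(t)d\mathbf W^*_t+\boldsymbol\sigma^\top(t)d\mathbf W_t,\qquad t\in[0,1].\tag{2.1}$$
Here $\mathbf W^*$ and $\mathbf W$ are independent $(\mathcal F_t)$-Brownian motions of dimensions $r$ and $p$, and the coefficients are progressively measurable. Put $\boldsymbol\gamma=\boldsymbol\vartheta^\top\boldsymbol\vartheta+\boldsymbol\sigma^\top\boldsymbol\sigma$. The target is
$$\boldsymbol\Gamma=\int_0^1\boldsymbol\gamma(t)dt=\boldsymbol\Theta+\boldsymbol\Sigma,$$
where $\boldsymbol\Theta$ and $\boldsymbol\Sigma$ are the integrals of the two summands of $\boldsymbol\gamma$. Leverage effects are allowed, and $\boldsymbol\gamma$ need not be smooth.

At $t_k=k/n$, the noisy prices are
$$\mathbf Y(t_k)=\mathbf X(t_k)+\boldsymbol\varepsilon(t_k),\qquad k=1,\dots,n.\tag{2.2}$$
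Each $\boldsymbol\varepsilon(t_k)$ is $\mathcal F_{t_k}$-measurable and has the same unknown law $P_\varepsilon$. For $0\le j<k$, its conditional law given $\mathcal F_{t_j}$ is almost surely within total variation distance $a_{k-j}$ of $P_\varepsilon$, where
$$\sum_{l\ge1}a_l\le\nu\tag{2.3}$$
for a constant $\nu>0$. Conditions (2.1)–(2.3) are in force throughout.

We observe only a contaminated version $\tilde{\mathbf Y}(t_k)$, which differs from $\mathbf Y(t_k)$ in a limited number of places. The contamination is *non-anticipating* if $\tilde{\mathbf Y}(t_k)$ is $\mathcal F_{t_k}$-measurable. Such an adversary may use the efficient price and the noise up to and including the current time, both in choosing when to act and in choosing what to report.

**Remark 1.** After the past noise is added to the filtration, i.i.d. noise independent of the price model satisfies (2.3) with $a_l=0$. Stationary $M$-dependent noise independent of the price model satisfies it when $M\le\nu$. Dependence across assets is unrestricted. The time invariance of $P_\varepsilon$ is essential to our argument. We make no claim for noise whose law changes during the day, or for non-synchronous observations.

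## 3 Robust integrated volatility matrix estimation

Write $\|\cdot\|_{\max}$ and $\|\cdot\|_2$ for the entrywise maximum and spectral norms. Fix a known $\tau>0$. The positive constants $c$ and $C$ depend only on $(\nu,\tau)$ and may change from line to line. We call a deterministic vector $\mathbf v\in\mathbb R^p$ *admissible* if
$$|\mathbf v^\top\boldsymbol\mu(t)|\le\nu,\quad \mathbf v^\top\boldsymbol\gamma(t)\mathbf v\le\nu\ \text{ for all }t\text{ a.s.},\qquad \Pr\{|\mathbf v^\top\boldsymbol\varepsilon(t_1)|>\tau\}\le1/4 .$$

We first estimate $\mathbf v^\top\boldsymbol\Gamma\mathbf v$. Choose $\ell\ge1$ and an integer $K\ge\sqrt n$, and set $h=K/n$, $B=\lfloor n/K\rfloor$ and $u=1/(2\tau)$. For $b=1,\dots,B$, define
$$\tilde U_b=\frac1K\sum_{k=(b-1)K+1}^{bK}\exp\{\mathrm iu\,\mathbf v^\top\tilde{\mathbf Y}(t_k)\},\qquad \hat\pi=\max\Big\{\frac1B\sum_{b=1}^B|\tilde U_b|^2,\ \frac18\Big\}.\tag{3.1}$$
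The $\tilde U_b$ approximate a process on a circle whose squared radius is estimated by $\hat\pi$.

To motivate the next step, let $S$ be a continuous semimartingale and $g$ a continuous adapted process of finite variation. Itô's formula gives
$$[S]_1=2\int_0^1(S-g)\,dg-2\int_0^1(S-g)\,dS+(S-g)^2\Big|_0^1 .$$
If $g$ stays close to $S$, the first term estimates $[S]_1$. If $g$ also has bounded speed, that term gives bounded weight to every observation of $S$.

Accordingly, let $\tilde V_b$ be the real or the imaginary part of $\tilde U_b$. Put $N_0=\lceil h^{-1/3}\rceil$ and $N_1=\lceil h^{-1/2}\rceil$. Start from $g_{N_0}=N_0^{-1}\sum_{b\le N_0}\tilde V_b$, and for $b>N_0$ set
$$d_b=\sqrt h\,\operatorname{sgn}(\tilde V_{b-1}-g_{b-1}),\qquad g_b=g_{b-1}+d_b,$$
with $\operatorname{sgn}(0)=1$. We use the smooth Huber-type function $\psi(x)=\rho\tanh(x/\rho)$ with $\rho=\ell^{-1/2}$, and the weights $w_b=\min\{1,(B+1-b)/N_1\}$. Let
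$$\hat Q=\sum_{b=N_0+1}^Bw_b\big\{2d_b\,\psi(\tilde V_b-g_{b-1})-h\big\},\qquad \hat\Gamma_{\mathbf v}=\frac{\hat Q_{\rm Re}+\hat Q_{\rm Im}}{u^2\hat\pi},\tag{3.2}$$
where the subscripts indicate which part of $\tilde U_b$ is used. We call $\hat\Gamma_{\mathbf v}$ the *tracking realized volatility* estimator. Its deviations are sub-Gaussian.

**Theorem 3.1.** *Let $\mathbf v$ be admissible, $\ell\ge1$, $K\ge\sqrt n$ and $K\ell/n\le c$. Suppose that the contamination is non-anticipating and changes at most $K\sqrt\ell$ values of the series $\mathbf v^\top\mathbf Y(t_k)$. Then*
$$\Pr\Big\{|\hat\Gamma_{\mathbf v}-\mathbf v^\top\boldsymbol\Gamma\mathbf v|>C\sqrt{K\ell/n}\Big\}\le e^{-\ell}.$$

For the whole matrix, we use one of the following conditions.

**Assumption 1.** For every $i\le p$:

- (a) $|\mu_i(t)|\le\nu$ and $\gamma_{ii}(t)\le\nu$ for all $t$, almost surely;
- (b) $\Pr\{|\varepsilon_i(t_1)|>\tau\}\le1/8$;
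- (c) $\tilde Y_i(t_k)\ne Y_i(t_k)$ for at most $m$ indices $k$.

**Assumption 2.** Every unit vector is admissible, and $\tilde{\mathbf Y}(t_k)\neq\mathbf Y(t_k)$ for at most $m$ indices $k$.

**Remark 2.** Any noise law satisfies Assumption 1(b) for some $\tau$, including skewed, discrete and Cauchy laws. A fourth moment bound $\nu_\varepsilon^2$ gives $\tau=(8\nu_\varepsilon^2)^{1/4}$. The setting of Theorem 3.2 of Fan and Kim (2018) is thus a special case with $m=0$. Assumption 1 allows pervasive factors, whereas Assumption 2 does not.

Under Assumption 1, define $\hat{\boldsymbol\Gamma}$ by polarization:
$$\hat\Gamma_{ii}=\hat\Gamma_{\mathbf e_i},\qquad \hat\Gamma_{ij}=\hat\Gamma_{ji}=\hat\Gamma_{(\mathbf e_i+\mathbf e_j)/2}-\hat\Gamma_{(\mathbf e_i-\mathbf e_j)/2}\quad(i<j).$$
This takes $O(np^2)$ operations. Under Assumption 2, take a $1/4$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le9^p$. Let $\hat{\boldsymbol\Gamma}^{\rm sp}$ minimize $\max_{\mathbf v\in\mathcal N}|\mathbf v^\top\mathbf A\mathbf v-\hat\Gamma_{\mathbf v}|$ over symmetric $\mathbf A$. This second construction takes time exponential in $p$ and serves to identify the minimax rate.

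**Theorem 3.2.** *Let $0<\delta\le1/8$, and let the contamination be non-anticipating. In each case below, take $K=\lceil\sqrt n+2m/\sqrt\ell\rceil$ and suppose that $\omega(\ell)\le c$.*

*(a) Under Assumption 1, with $\ell=\log(p^2/\delta)$,*
$$\Pr\{\|\hat{\boldsymbol\Gamma}-\boldsymbol\Gamma\|_{\max}>C\omega(\ell)\}\le\delta .$$

*(b) Under Assumption 2, with $\ell=p\log9+\log(1/\delta)$,*
$$\Pr\{\|\hat{\boldsymbol\Gamma}^{\rm sp}-\boldsymbol\Gamma\|_2>C\omega(\ell)\}\le\delta .$$

**Remark 3.** For $m=0$, part (a) gives the rate $\{n^{-1/2}\log(p/\delta)\}^{1/2}$ however heavy the tails are. This does not conflict with the lower bound of Shin et al. (2023), which concerns estimators that average the prices before any nonlinear step.

We next let the adversary see the entire sample, and we add jumps. Suppose that $\tilde{\mathbf Y}(t_k)$ is a contamination of $\mathbf Y(t_k)+\mathbf J(t_k)$, where $\mathbf J$ is an arbitrary piecewise constant path. It has at most $n_J$ jumps per coordinate under Assumption 1, and at most $n_J$ jump times under Assumption 2. The outlier counts now refer to $\mathbf Y+\mathbf J$, and the target is still $\boldsymbol\Gamma$. Put
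$$\Lambda=\log\frac e{\omega(\ell)},\qquad \omega^*(\ell)=\Big(\frac\ell{\sqrt n}\Big)^{1/2}+\Big(\frac mn\Big)^{1/2}(\ell\Lambda)^{1/4}.$$
Take $K=\lceil\sqrt n+2m\sqrt{\Lambda/\ell}\rceil$ and $\alpha=C_\alpha\sqrt{h\Lambda}$. Let $\Pi$ be the projection of $\mathbb C$ onto the disc $\{|x|\le\alpha\}$, and write $\langle x,y\rangle=\operatorname{Re}(x\bar y)$. Define
$$T(x,y)=|\Pi x|^2+2\langle\Pi x,\Pi y\rangle,\qquad \check\Gamma_{\mathbf v}=\frac1{u^2\hat\pi}\sum_{b=3}^BT(\tilde U_{b-1}-\tilde U_{b-2},\ \tilde U_b-\tilde U_{b-1}).\tag{3.3}$$
This is a truncated version of the autocovariance correction of Zhou (1996), applied to the block means (3.1).

**Theorem 3.3.** *Let $C_\alpha$ be a sufficiently large constant depending on $(\nu,\tau)$. Suppose that $\omega(\ell)\le c$ and $n_J\le\ell/\{\Lambda\omega^*(\ell)\}$. With $\check\Gamma_{\mathbf v}$ in place of $\hat\Gamma_{\mathbf v}$, both parts of Theorem 3.2 hold with $\omega^*(\ell)$ in place of $\omega(\ell)$. They hold simultaneously for all such jump paths and contaminations, anticipating or not.*

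The next theorem shows that $\omega(\ell)$ cannot be improved, even in the simplest models.

**Theorem 3.4.** *Let $0<\delta\le1/8$ and $0\le m\le n$. Let $(\|\cdot\|,\ell)$ be either $(\|\cdot\|_{\max},\log(p/\delta))$ or $(\|\cdot\|_2,\,p+\log(1/\delta))$. For every estimator $\bar{\boldsymbol\Gamma}$ there is a model satisfying Assumptions 1 and 2 under which*
$$\Pr\big[\|\bar{\boldsymbol\Gamma}-\boldsymbol\Gamma\|\ge c\min\{1,\omega(\ell)\}\big]\ge\delta .$$
*This model has zero drift, constant volatility, no jumps, i.i.d. Gaussian noise and non-anticipating contamination.*

**Remark 4.** Since $\omega^*\le\omega\log^{1/4}(e/\omega)$, Theorems 3.3 and 3.4 give the same threshold for both kinds of adversary. Without jumps, uniformly consistent estimation in the spectral norm under Assumption 2 is possible if and only if $p=o(\sqrt n)$ and $m/n=o(p^{-1/2})$.

## 4 Large volatility matrix estimation via factor models

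We now regularize $\hat{\boldsymbol\Gamma}$ by POET. Let $\hat{\boldsymbol\Theta}$ consist of its $r$ leading principal components, and put $\tilde{\boldsymbol\Sigma}=\hat{\boldsymbol\Gamma}-\hat{\boldsymbol\Theta}$. To obtain $\hat{\boldsymbol\Sigma}$, replace each diagonal entry $\tilde\Sigma_{ii}$ by its positive part $\tilde\Sigma_{ii}^+$, and soft-threshold each other entry at level $\varpi(\tilde\Sigma_{ii}^+\tilde\Sigma_{jj}^+)^{1/2}$. Set $\hat{\boldsymbol\Gamma}_{POET}=\hat{\boldsymbol\Theta}+\hat{\boldsymbol\Sigma}$ and $\|\mathbf A\|_\Gamma=p^{-1/2}\|\boldsymbol\Gamma^{-1/2}\mathbf A\boldsymbol\Gamma^{-1/2}\|_F$. We use the structural conditions of Fan and Kim (2018). In this section, constants may also depend on those conditions.

**Assumption 3.** Almost surely:

- (a) $\boldsymbol\Theta$ has fixed rank $r$, with eigenvalues $\bar\lambda_j$ and unit eigenvectors $\bar{\mathbf q}_j$ satisfying $\max_i\sum_{j\le r}\bar q_{ij}^2\le Cr/p$;
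- (b) $\max_i\sum_j|\Sigma_{ij}|^q(\Sigma_{ii}\Sigma_{jj})^{(1-q)/2}\le M_\sigma s_p$, where $0\le q<1$, $\mathrm EM_\sigma^2<\infty$ and $s_p=o(\sqrt p)$;
- (c) $D_\lambda=\min_{j\le r}(\bar\lambda_j-\bar\lambda_{j+1})$ satisfies $D_\lambda\ge cp$ and $\|\boldsymbol\Gamma\|_2+pM_\sigma\le CD_\lambda$;
- (d) the smallest eigenvalue of $\boldsymbol\Sigma$ is at least $c$.

**Corollary 4.1.** *Suppose that Assumptions 1 and 3 hold and that the contamination is non-anticipating. Use the estimator of Theorem 3.2(a) with $\delta=1/p$, $p\ge8$, and suppose that $\omega=\omega(3\log p)\to0$. Put $\beta=M_\sigma s_p/p+\omega$ and $\varpi=C_\varpi\beta$ for a large constant $C_\varpi$. For large $n$, with probability at least $1-2/p$,*
$$\begin{gathered}\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_2\le CM_\sigma s_p\beta^{1-q},\qquad \|\hat{\boldsymbol\Gamma}_{POET}-\boldsymbol\Gamma\|_{\max}\le C\beta,\\ \|\hat{\boldsymbol\Gamma}_{POET}-\boldsymbol\Gamma\|_\Gamma\le C(p^{1/2}\omega^2+M_\sigma s_p\beta^{1-q}).\end{gathered}\tag{4.1}$$
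*In the setting of Theorem 3.3, the same holds for its estimator with $\omega^*$ in place of $\omega$.*

### 4.1 Discussion on the choice of tuning parameters

The estimator (3.2) depends on $\tau$, $\delta$ and $m$, and upper bounds for $\tau$ and $m$ suffice. If a bound on $\nu$ is known, the method of Lepski (1991) removes the need to know $m$.

For $j=0,\dots,j_n=\lceil\log_2n\rceil$, compute $\hat{\boldsymbol\Gamma}$ with $m=2^j$ and with $\delta/(j_n+1)$ in place of $\delta$. Form the confidence ball given by Theorem 3.2(a), using the whole space when the condition $\omega(\ell)\le c$ fails. Take the least $j$ for which the balls with indices at least $j$ intersect, and return a point of the intersection. With probability $1-\delta$, all balls with $2^j\ge m$ contain $\boldsymbol\Gamma$, so the error is at most the diameter of the first of them. Theorem 3.2(a) therefore continues to hold, with $\log(j_n+1)$ added to $\ell$.

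## 5 Proofs

### 5.1 Proofs of Section 3

Fix an admissible $\mathbf v$. Write $X=\mathbf v^\top\mathbf X$, $\varepsilon_k=\mathbf v^\top\boldsymbol\varepsilon(t_k)$ and $\Gamma=\mathbf v^\top\boldsymbol\Gamma\mathbf v\le\nu$. Set
$$\varphi=\mathrm Ee^{\mathrm iu\varepsilon_1},\qquad Z(t)=\varphi e^{\mathrm iuX(t)}.$$
Admissibility gives $|\varphi|\ge\frac34\cos\frac12-\frac14\ge\frac{13}{32}$, so $|\varphi|^2>1/8$. By Itô's formula, $\operatorname{Re}Z$ and $\operatorname{Im}Z$ are continuous Itô processes with drift and spot variance bounded by $C$, and
$$[\operatorname{Re}Z]_1+[\operatorname{Im}Z]_1=u^2|\varphi|^2\Gamma.\tag{5.1}$$

Let $U_b$ be the block mean (3.1) computed from $\mathbf Y$, and define
$$\Delta_b=Z(bh)-Z((b-1)h),\qquad \zeta_b=U_b-Z((b-1)h).$$
Let $q_b\le Ch$ be the increment of $[\operatorname{Re}Z]+[\operatorname{Im}Z]$ over block $b$, and let $\mathrm E_b$ denote expectation given $\mathcal F_{bh}$.

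We call an event *likely* if its probability is at least $1-e^{-\ell}/20$. Since $\ell\ge1$, a failure probability of $2e^{-5\ell}$ suffices. The analysis of a single direction uses fewer than twenty likely events. Throughout, $h\ell$ is below a small constant.

**Lemma 5.1.** *For any block length $\sqrt n\le K\le n$,*
$$|\mathrm E_{b-1}\Delta_b|+|\mathrm E_{b-1}\zeta_b|\le Ch,\qquad \mathrm E_{b-1}\exp\Big\{\frac{|\Delta_b|^2+|\zeta_b|^2}{Ch}\Big\}\le2,\qquad |\mathrm E_{b-1}(|\Delta_b|^2-q_b)|\le Ch^{3/2}.$$
*The same bounds hold for the real and imaginary parts separately.*

**Proof of Lemma 5.1.** Put $s=(b-1)K$ and $\xi_k=e^{\mathrm iu\varepsilon_k}-\varphi$. With $a_0=1$, we have $|\mathrm E(\xi_k\mid\mathcal F_{t_j})|\le2a_{k-j}$ for $j\le k$. Also,
$$\zeta_b=\frac1K\sum_{k=s+1}^{s+K}\{Z(t_k)-Z(t_s)\}+\frac1K\sum_{k=s+1}^{s+K}e^{\mathrm iuX(t_k)}\xi_k .$$
The first average and $\Delta_b$ have conditional mean $O(h)$, because $Z$ has bounded drift. For the second average, write $e^{\mathrm iuX(t_k)}$ as $e^{\mathrm iuX(t_s)}$ plus its one-step increments, and condition $\xi_k$ on the end of each increment. This gives
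$$\big|\mathrm E_{b-1}e^{\mathrm iuX(t_k)}\xi_k\big|\le2a_{k-s}+Cn^{-1/2}\sum_{j=s+1}^ka_{k-j}.$$
By (2.3), the average over $k$ is at most $C(K^{-1}+n^{-1/2})\le Ch$.

Let $M_b$ be the supremum of $|X(t)-X(t_s)|$ over the block. Then
$$|\Delta_b|+|\zeta_b|\le4uM_b+\Big|K^{-1}\sum_k\xi_k\Big|.$$
By the exponential martingale inequality, $M_b$ is conditionally sub-Gaussian at scale $C\sqrt h$. By (2.3), the Doob martingale of $\sum_k\xi_k$ starts at a value bounded by $C$ and has $K$ increments bounded by $C$. Azuma's inequality shows that $K^{-1}\sum_k\xi_k$ is conditionally sub-Gaussian at scale $CK^{-1/2}\le C\sqrt h$. This proves the second bound. The third follows from Itô's isometry, since $\Delta_b$ is a martingale increment plus $O(h)$. ∎

**Lemma 5.2.** *Consider sums of at most $1/h$ terms.*

*(a) Let $G_b$ be real and adapted to a filtration $(\mathcal G_b)$, with $\mathrm E[\exp\{|G_b|/(Ch)\}\mid\mathcal G_{b-1}]\le2$. Then it is likely that*
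$$\Big|\sum\{G_b-\mathrm E(G_b\mid\mathcal G_{b-1})\}\Big|\le C\sqrt{h\ell}.$$

*(b) Let $\theta_b$ be real, bounded and $\mathcal F_{(b-1)h}$-measurable, and fix $\lambda>0$. Then it is likely that*
$$\Big|\sum\theta_b\operatorname{Re}\Delta_b\Big|\le Ch\sum|\theta_b|+C\lambda h\sum\theta_b^2+5\ell/\lambda .$$
*The same holds for $\operatorname{Im}\Delta_b$.*

**Proof of Lemma 5.2.** In (a), each centered term has conditional moment generating function at most $\exp(C\lambda^2h^2)$ for $|\lambda|\le c/h$. Apply Chernoff's bound with $\lambda=\pm c\sqrt{\ell/h}$, which is allowed since $h\ell\le1$. In (b), the drift gives the first term. For the martingale part $M$, we have $[M]\le Ch\sum\theta_b^2$. Apply Markov's inequality to the supermartingales $\exp(\pm\lambda M-\lambda^2[M]/2)$. ∎

The two lemmas show that it is likely that
$$\sum_{b=1}^B(|\Delta_b|^2+|\zeta_b|^2)\le C.\tag{5.2}$$
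Since $|Z|=|\varphi|$, we have $\big||U_b|^2-|\varphi|^2\big|\le2|\zeta_b|$. By the Cauchy–Schwarz inequality, (5.2) gives
$$\Big|B^{-1}\sum|U_b|^2-|\varphi|^2\Big|\le C\sqrt h.\tag{5.3}$$
Finally, for any number $Q$,
$$\Big|\frac Q{u^2\hat\pi}-\Gamma\Big|\le8u^{-2}\big|Q-u^2|\varphi|^2\Gamma\big|+8\nu\big|\hat\pi-|\varphi|^2\big|.\tag{5.4}$$

**Proof of Theorem 3.1.** Put $o_b=\tilde U_b-U_b$. Each outlier changes one summand in (3.1) by at most $2$, so
$$\sum_b|o_b|\le2\sqrt\ell=2/\rho.\tag{5.5}$$
With (5.3), this gives $|\hat\pi-|\varphi|^2|\le C(\sqrt h+h\sqrt\ell)\le C\sqrt{h\ell}$. Let $S$ be $\operatorname{Re}Z$ or $\operatorname{Im}Z$. In view of (5.1) and (5.4), it remains to show that the corresponding $\hat Q$ satisfies
$$|\hat Q-[S]_1|\le C\sqrt{h\ell}.\tag{5.6}$$

In this proof, $\Delta_b,\zeta_b,o_b,q_b$ denote the corresponding real quantities, and sums run over $N_0<b\le B$ unless indicated otherwise. Define
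$$R_b=S(bh)-g_b,\qquad \psi_b=\psi(R_b),\qquad x_b=R_b-R_{b-1}=\Delta_b-d_b,\qquad A=\sum\psi_{b-1}^2 .$$
Because the contamination is non-anticipating, $R_{b-1}$ and $d_b$ are $\mathcal F_{(b-1)h}$-measurable. The tracker always moves toward a point of $[-1,1]$. Hence $|g_b|\le1+\sqrt h$ and $|R_b|\le3$.

We use the bounds $|\psi(x)|\le\min(|x|,\rho)$ and
$$0\le1-\psi'(x)=\psi(x)^2/\rho^2\le\min\{1,|\psi(x)|/\rho\}.\tag{5.7}$$
Let $\Psi(x)=\int_0^{|x|}\psi(y)dy$ and $\Phi(x)=\int_0^{|x|}\psi(y)^2dy$. Then
$$\Psi(x)\le\min(x^2,\rho|x|)\le\rho^{1/2}|x|^{3/2},\qquad \Phi(x)\le\min(|x|^3,\rho^2|x|)\le(\rho|x|)^{3/2}.$$

*Step 1: the starting value.* Apply Lemma 5.1 to the single block formed by the first $N_0K$ observations, whose duration is at most $2h^{2/3}$. It is likely that the uncontaminated mean of this block is within $C\sqrt\ell\,h^{1/3}$ of $S(N_0h)$. By (5.5), contamination moves that mean by at most $2\sqrt\ell/N_0\le2\sqrt\ell\,h^{1/3}$. Thus $|R_{N_0}|\le Ch^{1/3}/\rho$, and
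$$\Phi(R_{N_0})\le C\sqrt h,\qquad \Psi(R_{N_0})\le C\sqrt{h\ell}.\tag{5.8}$$

*Step 2: the tracking error.* We show that $A\le C$. Put $\chi_b=\Phi'(R_b)=\psi_b|\psi_b|$. Since $0\le\Phi''\le2|\psi|$, Taylor's formula gives
$$\Phi(R_b)-\Phi(R_{b-1})\le\chi_{b-1}\Delta_b-\chi_{b-1}d_b+\rho H_b,\qquad H_b=x_b^2\min\Big\{1,\frac{|\psi_{b-1}|+|x_b|}\rho\Big\}.\tag{5.9}$$
We bound the sum of each of the three terms.

First, $0\le H_b\le2\Delta_b^2+2h$, and Lemma 5.1 gives $\rho\,\mathrm E_{b-1}H_b\le Ch(|\psi_{b-1}|+\sqrt h)$. By the Cauchy–Schwarz inequality,
$$\sum h(|\psi_{b-1}|+\sqrt h)\le\sqrt h(\sqrt A+1).\tag{5.10}$$
Since $\rho\sqrt{h\ell}=\sqrt h$, Lemma 5.2(a) shows that it is likely that $\rho\sum H_b\le C\sqrt h(\sqrt A+1)$.

Second, $d_b=\sqrt h\operatorname{sgn}(R_{b-1}+e_{b-1})$, where $e_b=\zeta_b-\Delta_b+o_b$. If $\chi_{b-1}d_b<0$, then $|R_{b-1}|\le|e_{b-1}|$. Hence, in all cases,
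$$\chi_{b-1}d_b\ge\sqrt h\,\{\psi_{b-1}^2-2\psi(e_{b-1})^2\}.$$
Moreover, $\psi(e_b)^2\le2(\zeta_b-\Delta_b)^2+2\rho|o_b|$. By (5.2) and (5.5), it follows that $\sum\chi_{b-1}d_b\ge\sqrt h(A-C)$.

Third, $\sum|\chi_{b-1}|=A$ and $\sum\chi_{b-1}^2\le\rho^2A$. By Lemma 5.2(b) with $\lambda=c_1\ell/\sqrt h$, it is likely that
$$\sum\chi_{b-1}\Delta_b\le C(\sqrt h+c_1)\sqrt h\,A+5\sqrt h/c_1 .$$
Take $c_1$ and the upper bound on $h$ so small that $C(\sqrt h+c_1)\le1/2$.

Summing (5.9) and using (5.8), we obtain
$$0\le\Phi(R_B)\le\sqrt h\,(C+C\sqrt A-A/2).$$
Therefore $A\le C$.

*Step 3: decomposition of the estimator.* We have $\tilde V_b-g_{b-1}=R_{b-1}+\zeta_b+o_b$. Since $\psi$ is 1-Lipschitz, deleting $o_b$ from the argument of $\psi$ in (3.2) changes $\hat Q$ by at most $2\sqrt h\sum|o_b|\le4\sqrt{h\ell}$. The remaining summand satisfies the identity
$$2d_b\psi(R_{b-1}+\zeta_b)-h=q_b+G_b+2\psi_{b-1}\Delta_b-2\{\Psi(R_b)-\Psi(R_{b-1})\},\tag{5.11}$$
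where
$$G_b=2d_b\{\psi(R_{b-1}+\zeta_b)-\psi_{b-1}\}+2\{\Psi(R_b)-\Psi(R_{b-1})-\psi_{b-1}x_b\}-h-q_b .$$
We multiply (5.11) by $w_b$ and sum the four terms on the right.

For the first term, $|\sum w_bq_b-[S]_1|\le Ch(N_0+N_1+1)\le C\sqrt h$.

For the second, $|G_b|\le C(h+\zeta_b^2+\Delta_b^2)$. By (5.7), $G_b$ differs from
$$2d_b\zeta_b+x_b^2-h-q_b=2d_b(\zeta_b-\Delta_b)+\Delta_b^2-q_b\tag{5.12}$$
by at most
$$\rho^{-1}\big\{2\sqrt h\,|\zeta_b|(|\psi_{b-1}|+|\zeta_b|)+x_b^2(|\psi_{b-1}|+|x_b|)\big\}.$$
By Lemma 5.1, the conditional mean of (5.12) is $O(h^{3/2})$. As $\rho\le1$, we get $|\mathrm E_{b-1}G_b|\le C\rho^{-1}h(|\psi_{b-1}|+\sqrt h)$. Lemma 5.2(a), (5.10) and Step 2 now give $|\sum w_bG_b|\le C\sqrt{h\ell}$, after intersecting with one more likely event.

For the third term, Lemma 5.2(b) with $\lambda=\sqrt{\ell/h}$ and Step 2 similarly give $|\sum w_b\psi_{b-1}\Delta_b|\le C\sqrt{h\ell}$.

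For the last term, put $w_{B+1}=0$ and note that $0\le w_b-w_{b+1}\le\sqrt h$. For $|x|\le3$ we have $|\psi(x)|\ge\tanh(1)\min(|x|,\rho)\ge\rho|x|/4$. Hence $\Psi(x)\le|x\psi(x)|\le4\psi(x)^2/\rho$. Summation by parts and (5.8) yield
$$\Big|\sum w_b\{\Psi(R_b)-\Psi(R_{b-1})\}\Big|\le\Psi(R_{N_0})+\frac{4\sqrt h}\rho(A+1)\le C\sqrt{h\ell}.$$
This proves (5.6). ∎

**Proof of Theorem 3.2.** The choice of $K$ gives $2m\le K\sqrt\ell$ and $K\ell/n\le2\omega(\ell)^2$. In (a), the $p^2$ vectors $\mathbf e_i$ and $(\mathbf e_i\pm\mathbf e_j)/2$, $i<j$, are admissible, and each of the associated series has at most $2m$ changed values. Theorem 3.1 and a union bound prove (a).

In (b), with probability at least $1-\delta$ we have $|\hat\Gamma_{\mathbf v}-\mathbf v^\top\boldsymbol\Gamma\mathbf v|\le C\omega(\ell)$ for all $\mathbf v\in\mathcal N$. By the definition of $\hat{\boldsymbol\Gamma}^{\rm sp}$, it follows that $|\mathbf v^\top(\hat{\boldsymbol\Gamma}^{\rm sp}-\boldsymbol\Gamma)\mathbf v|\le2C\omega(\ell)$ on $\mathcal N$. It remains to use $\|\mathbf A\|_2\le2\max_{\mathbf v\in\mathcal N}|\mathbf v^\top\mathbf A\mathbf v|$ for symmetric $\mathbf A$. ∎

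**Proof of Theorem 3.3.** Here $h\ell\le2\omega^*(\ell)^2$, which is small when $\omega(\ell)$ is. As in the preceding proof, it suffices to treat one admissible direction with at most $2m$ outliers and $2n_J$ jumps. We return to complex $\Delta_b$ and $\zeta_b$.

First consider the data without jumps or outliers. Put $\kappa_b=\Delta_b-\zeta_b$ and $D_b=U_b-U_{b-1}=\kappa_{b-1}+\zeta_b$. Expanding gives
$$|D_{b-1}|^2+2\langle D_{b-1},D_b\rangle=|\Delta_{b-1}|^2+|\kappa_{b-2}|^2-|\kappa_{b-1}|^2+2\langle\kappa_{b-2},\Delta_{b-1}\rangle+2\langle D_{b-1},\zeta_b\rangle .$$
By Lemma 5.1, the last two terms and $|\Delta_{b-1}|^2-q_{b-1}$ have $\mathrm E_{b-3}$-means of order $h^{3/2}$.

Let $F_b=|D_{b-1}|^2+|D_b|^2$. The left side differs from $T(D_{b-1},D_b)$ by at most $CF_b\mathbf 1(F_b>\alpha^2)$. By Lemma 5.1 and convexity, $\mathrm E_{b-3}\exp\{F_b/(Ch)\}\le2$. The conditional mean of the difference is therefore at most $Ch\exp(-cC_\alpha^2\Lambda)$, which is at most $Ch\,\omega(\ell)$ for large $C_\alpha$.

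It follows that
$$G_b=T(D_{b-1},D_b)-q_{b-1}-|\kappa_{b-2}|^2+|\kappa_{b-1}|^2$$
satisfies $|\mathrm E_{b-3}G_b|\le Ch\,\omega^*(\ell)$ and $\mathrm E_{b-3}\exp\{|G_b|/(Ch)\}\le2$. Apply Lemma 5.2(a) to each residue class of $b$ modulo 3. The $\kappa$ terms telescope, and by Lemma 5.1 it is likely that each of $|\kappa_1|^2$ and $|\kappa_{B-1}|^2$ is at most $Ch\ell$. Using (5.1), we conclude that, with probability at least $1-e^{-\ell}$, both (5.3) and
$$\Big|\sum_{b=3}^BT(D_{b-1},D_b)-u^2|\varphi|^2\Gamma\Big|\le C\omega^*(\ell)$$
hold. The rest of the argument is deterministic.

Now add the jumps. If none occurs within blocks $b-2,b-1,b$, their three means are multiplied by a common complex number of modulus one, which leaves $T$ unchanged. Each jump affects at most three terms, and $|T|\le3\alpha^2$. The sum thus changes by at most $C\alpha^2n_J\le Ch\Lambda n_J\le C\omega^*(\ell)$.

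Finally, add the outliers. They change the block means by at most $4m/K$ in total, and $T$ is $4\alpha$-Lipschitz in each argument. The sum changes by at most $C\alpha m/K\le C\sqrt{h\ell}$. Jumps and outliers together change $\hat\pi$ by at most $C(n_Jh+m/n)\le C\omega^*(\ell)$. The result follows from (5.4). ∎

**Proof of Theorem 3.4.** *The hypotheses.* For the maximum norm, take $N=p$ and $\mathbf v_j=\mathbf e_j$. For the spectral norm, take $N=\lfloor e^{p/16}\rfloor$ unit vectors with $|\mathbf v_j^\top\mathbf v_{j'}|\le1/2$ for $j\ne j'$. These exist by Hoeffding's inequality for random sign vectors, because $\binom N2\,2e^{-p/8}<1$. In both cases $L=\log(N/\delta)\ge\max(\ell/16,\log8)$. Put
$$K=\big\lceil\max(\sqrt n,\ m/\sqrt L)\big\rceil,\qquad \theta=c_1\min\{1,\sqrt{KL/n}\},$$
where $c_1\le1$ is a small constant. Then $\theta\ge c\min\{1,\omega(\ell)\}$.

Let $\sigma^2=\nu/4$ and $s=\tau/2$. Take $\mathbf X(0)=0$, zero drift, and i.i.d. $\mathcal N(0,s^2\mathbf I)$ noise independent of the price. Consider the constant volatility matrices
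$$\boldsymbol\Gamma_0=\sigma^2\mathbf I,\qquad \boldsymbol\Gamma_j=\sigma^2\big[\mathbf I+\{(1+\theta)^2-1\}\mathbf v_j\mathbf v_j^\top\big],\quad j=1,\dots,N.$$
They satisfy the bounds in Assumptions 1 and 2, and they are more than $\sigma^2\theta$ apart in the relevant norm.

Let $P_0$ be the law of the uncontaminated data under $\boldsymbol\Gamma_0$. For each $j\ge1$, we construct a permitted contamination under $\boldsymbol\Gamma_j$, with data law $P_j$, and a law $Q_j$ such that
$$\operatorname{TV}(P_j,Q_j)\le1/4,\qquad \operatorname{KL}(Q_j\|P_0)<L/6.\tag{5.13}$$
The components orthogonal to $\mathbf v_j$ have the same law under $\boldsymbol\Gamma_0$ and $\boldsymbol\Gamma_j$, and they are independent of the component along $\mathbf v_j$. We need only work with the latter.

*An auxiliary path.* Under $\boldsymbol\Gamma_j$, write $x_k=\mathbf v_j^\top\mathbf X(t_k)=(1+\theta)z_k$ and $y_k=\mathbf v_j^\top\mathbf Y(t_k)$. Here $z$ is a Gaussian random walk with step variance $\sigma^2/n$, which is the law of the price under $\boldsymbol\Gamma_0$. With $z_k=0$ for $k\le0$, define
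$$x_k^*=z_k+\frac\theta K\sum_{l=1}^Kz_{k-l}.$$
The map $z\mapsto x^*$ is triangular with unit diagonal. Given the past, $x_k^*-x_{k-1}^*$ is Gaussian with variance $\sigma^2/n$ and mean $\theta(z_{k-1}-z_{k-1-K})/K$. Also, $x_k-x_k^*=\theta K^{-1}\sum_{l=1}^K(z_k-z_{k-l})$. The chain rule for relative entropy and Jensen's inequality give
$$\operatorname{KL}\{\mathcal L(x^*)\|\mathcal L(z)\}\le\frac{\theta^2n}{2K}\le\frac{c_1^2L}2,\qquad \mathrm E(x_k-x_k^*)^2\le\frac{\theta^2\sigma^2K}n.\tag{5.14}$$

*The case $m\le\sqrt{nL}$.* Use no contamination and take $Q_j=P_j$. Compare the joint law of $(x^*,y)$ with the joint law of price and data under $\boldsymbol\Gamma_0$. Since $x$ is a function of $x^*$ and $K\le2\sqrt n$, the chain rule and data processing give
$$\operatorname{KL}(Q_j\|P_0)\le\frac{c_1^2L}2+\frac1{2s^2}\sum_{k=1}^n\mathrm E(x_k-x_k^*)^2\le\frac{c_1^2L}2\Big(1+\frac{4\sigma^2}{s^2}\Big).$$
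So (5.13) holds for small $c_1$.

*The case $m>\sqrt{nL}$.* Now $K\le2m/\sqrt L$. At time $t_k$, use fresh randomness to couple $y_k\sim\mathcal N(x_k,s^2)$ maximally with $y_k^*\sim\mathcal N(x_k^*,s^2)$, and report $\mathbf Y(t_k)+(y_k^*-y_k)\mathbf v_j$. This rule is non-anticipating. Let $Q_j$ be the resulting law.

Given $z$, the $y_k^*$ are independent $\mathcal N(x_k^*,s^2)$ variables. By data processing and (5.14), $\operatorname{KL}(Q_j\|P_0)\le c_1^2L/2$. Given $z$, the probability of a change at $t_k$ is at most $|x_k-x_k^*|/(2s)$. The expected number of changes is therefore at most
$$\frac{\theta\sigma\sqrt{nK}}{2s}\le\frac{c_1\sigma K\sqrt L}{2s}\le\frac{c_1\sigma m}s\le\frac m4$$
for small $c_1$. Let the actual adversary follow this rule but stop after $m$ changes. Markov's inequality then gives (5.13).

*Conclusion.* The events $E_j=\{\|\bar{\boldsymbol\Gamma}-\boldsymbol\Gamma_j\|<\sigma^2\theta/2\}$, $0\le j\le N$, are disjoint. Suppose that $P_j(E_j)>1-\delta$ for every $j$. Then some $j\ge1$ has $P_0(E_j)\le\delta/N=e^{-L}$, whereas $Q_j(E_j)\ge1/2$ by (5.13). Data processing for the indicator of $E_j$ yields
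$$\operatorname{KL}(Q_j\|P_0)\ge L/2-\log2\ge L/6,$$
which contradicts (5.13). ∎

### 5.2 Proofs of Section 4

**Proof of Corollary 4.1.** For a positive integer $N$, put $f(N)=\{\log(p\vee N)/\sqrt N\}^{1/2}$. Theorem 4.1 of Fan and Kim (2018) states the following. Suppose that (2.1) and Assumption 3 hold, that $\log p/\sqrt N\to0$, and that an input estimator has entrywise error at least $Cf(N)$ with probability at most $1/p$. Then its POET estimator satisfies (4.1), with $f(N)$ in place of $\omega$, with probability at least $1-2/p$. The sample size $N$ enters that theorem only through these hypotheses.

Let $N$ be the least positive integer with $f(N)\le\omega$. For large $n$ we have $f(1)>\omega$, so $N\ge2$ and $f(N)\ge2^{-1/4}f(N-1)>\omega/2$. Theorem 3.2(a) supplies the concentration hypothesis for this $N$, and (4.1) follows. The last assertion follows in the same way from Theorem 3.3. ∎
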